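# Median central moments of even order are nonnegative for all distributions only at orders two and four

Claude

*Autonomous unpublished manuscript*

**Robust central moments can be defined by applying a median or a trimmed mean to the kernel of the unbiased moment estimator. Beyond the variance, this kernel takes both signs, so a robust even moment might be negative. Here, it is shown that the median $k$th central moment, $k$ even, is nonnegative for every distribution if and only if $k$ is 2 or 4. For the fourth moment kernel, each negative tail has at most $3/4$ of the probability of the opposite tail, and a negative value has probability at most $3/7$. Both constants are attained. The sample median fourth central moment is nonnegative for all data sets of size $n\ge4$ exactly when $n\ge11$. At every even order $k\ge6$, some three-point distribution has a negative median moment. For each fixed continuous unimodal distribution, positivity holds at all sufficiently large even orders.**

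central moments | U-statistics | stochastic order | unimodal | inducibility

In 1946, Halmos (1) identified the symmetric unbiased estimators of polynomial functionals, and in 1997, Heffernan (2) wrote down the one of smallest degree for the $k$th central moment,

$$\psi_k(x_1,\ldots,x_k)=\sum_{j=0}^{k-2}\frac{(-1)^j}{k-j}\sum_{i=1}^k x_i^{k-j}e_j^{(i)}+(-1)^{k-1}(k-1)x_1\cdots x_k,$$

where $e_j^{(i)}$ is the $j$th elementary symmetric polynomial in the variables other than $x_i$. Bickel and Lehmann (1979) (3) and Serfling (1984) (4) replaced the average of kernel values by a robust location estimate. For $\psi_2=\frac12(x_1-x_2)^2$, this idea leads to the scale estimator $Q_n$ of Rousseeuw and Croux (5). Lee (2023) (6) and Li (2024) (7) applied it to every $\psi_k$. The law of $\psi_k(X_1,\ldots,X_k)$, for independent $X_i$ with a common distribution $F$, is called the $k$th central moment kernel distribution. Its median is the *median $k$th central moment*, and trimmed and Winsorized central moments are defined likewise. None of them requires $F$ to have finite moments.

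These works examined the range, shape and invariance of the kernel distributions. A more basic question appears not to have been raised: is a robust even central moment nonnegative? The mean of the kernel distribution is nonnegative whenever it exists, but this says nothing about the sign of the median. For a sample of $j$ ones and $k-j$ zeros, $0<j<k$, the kernel equals $(-1)^{j-1}/\binom kj$ (6), so negative values are common. The following rearrangement of Heffernan's formula extends this alternation to arbitrary samples.

**Theorem .1.** *Let $R(t)=\prod_{l}(t-x_l)$ and $R_i(t)=\prod_{l\ne i}(t-x_l)$. For every real $t_0$,*

$$\psi_k=R(t_0)+\sum_{i=1}^k\int_{t_0}^{x_i}R_i(t)\,dt.\qquad[1]$$

*If $x_1\ge\cdots\ge x_k$, then*

$$\psi_k=\sum_{j=1}^{k-1}(-1)^{j-1}A_j,\qquad A_j=\int_{x_{j+1}}^{x_j}\sum_{i\le j}|R_i|\,dt=\int_{x_{j+1}}^{x_j}\sum_{i>j}|R_i|\,dt,\qquad[2]$$

*and $A_j>0$ exactly when $x_j>x_{j+1}$.*

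*Proof.* Since $R'=\sum_iR_i$, the right side of [1] does not depend on $t_0$. At $t_0=0$, termwise integration gives the definition of $\psi_k$. Now take $t_0=x_k$. On $(x_{j+1},x_j)$, the polynomial $R_i$ has sign $(-1)^{j-1}$ for $i\le j$ and the opposite sign for $i>j$. This gives [2] with the first expression for $A_j$. The two expressions agree because $R'$ integrates to zero over that interval. □

In particular, for even $k$, the kernel is unchanged by translation and reflection, and reflection exchanges $A_j$ with $A_{k-j}$.

This article determines the even orders at which the median moment is nonnegative for all $F$. The case $k=2$ is trivial. Subsections A and B give sharp results for $k=4$, for populations and for samples. Subsection C gives counterexamples for every even $k\ge6$. Subsection D treats high even orders for a fixed continuous unimodal distribution.

> **Significance Statement**
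>
> An estimate of an even central moment is hard to interpret if it is negative. The median of the unbiased fourth moment kernel is shown to be free of this defect for every population and for every sample of at least eleven observations, however contaminated. No such distribution-free guarantee exists at any higher even order.

## Background and Main Results

### A. The fourth central moment

Sharp inequalities valid for all distributions of a few independent observations include the 123 theorem of Alon and Yuster (1995) (8). Bellec and Fritz (2024) (9) studied the largest probability of a linear inequality, using exchangeability and self-similar distributions. Zaytsev and Bellec (2026) (10) obtained exact values through the conditional sums of squares of Razborov's flag algebras (11). The argument below uses a square of this kind, applied to every level set of a quartic.

The constant $3/7$ has appeared in another setting. In 2017, Czabarka, Székely and Wagner (12, Proposition 2) proved that, in a rooted binary tree with $n$ leaves, at most $\frac37\binom n4+\frac17\binom n3$ sets of four leaves induce a balanced tree. Equality holds for complete binary trees. Brosch and Puges (2024) (13) developed flag algebras for such trees. The induction in (12) splits a tree at its root, which has no counterpart for general real samples. The first step is therefore to remove the tree assumption.

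*Definition A.1* (Marking). A marking of a finite set selects at most one element, the mark, from each triple. A quadruple is *paired* if it can be divided into two pairs so that, in each of its four triples, the element whose partner is absent is the mark. A quadruple is *pointed* if two of its triples have the same mark.

**Theorem A.1.** *For every marking of an $n$-element set,*

$$4\,\#\{\text{paired quadruples}\}\le3\,\#\{\text{pointed quadruples}\}+\binom n3.$$

*Proof.* For $i<j$ and $l\notin\{i,j\}$, let $g_{ij}(l)$ be $1$ if the mark of $\{i,j,l\}$ is $i$, $-1$ if it is $j$, and $0$ otherwise. Each marked triple contributes $2$ to $\sum_{i<j}\sum_l g_{ij}(l)^2$. Hence

$$0\le\frac12\sum_{i<j}\Big(\sum_l g_{ij}(l)\Big)^2\le\binom n3+\sum_{|H|=4}S(H),$$

where $S(H)$ is the sum of $g_{ij}(l)g_{ij}(m)$ over the six pairs $i<j$ in $H$, with $\{l,m\}=H\setminus\{i,j\}$.

A term of $S(H)$ is positive exactly when the two triples involved have the same mark. So $S(H)\le0$ unless $H$ is pointed. No element lies in all four triples of $H$, so at most three pairs of triples share a mark, and $S(H)\le3$ always. If $H$ is paired, its two pairs contribute $0$ and each of the four cross pairs contributes $-1$, so $S(H)=-4$. Substitution completes the proof. □

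*Remark.* A paired quadruple is never pointed. Thus the bound of (12) holds for all markings, and trees are the special case in which the mark is the leaf that branches off first.

**Theorem A.2.** *Given any $n\ge4$ real numbers and any $t\ge0$, let $N_-(t)$ and $N_+(t)$ count the quadruples with $\psi_4<-t$ and $\psi_4>t$, respectively. Then*

$$4N_-(t)\le3N_+(t)+\binom n3.\qquad[3]$$

*Proof.* Let $w_1\le w_2\le w_3\le w_4$ have consecutive spacings $a,b,c$. Evaluating the kernel at $(-a,0,b,b+c)$ gives

$$\begin{aligned}12\psi_4={}&3c^4+8bc^3+2b^2(c-b)(3c+b)+a(c-b)(4c^2+10bc+4b^2)\\&+6a^2b(b+c)+4a^3(2b+c)+3a^4.\end{aligned}\qquad[4]$$

By reflection, this polynomial is symmetric in $a$ and $c$. Two bounds follow. First,

$$12\psi_4\ge3c^4+8bc^3+4ac^2(c-b)\qquad\text{if }b\le c.\qquad[5]$$

Second, the monomials in [4] of degree at most one in $b$ have nonnegative coefficients. Dropping them and using $a^2-ac+c^2\ge\frac34c^2$,

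$$\begin{aligned}-12\psi_4&\le2b^4+4b^3(a+c)-6b^2(a^2-ac+c^2)\\&\le2b^4+4ab^3+b^2\left(4bc-\tfrac92c^2\right)\le3b^4+4ab^3.\end{aligned}\qquad[6]$$

Mark the triples of observations as follows. If the two spacings of a triple are $u<v$, in either order, and

$$3v^4+4uv^3>12t,$$

mark the extreme observation adjacent to the spacing $v$. Leave all other triples unmarked.

Suppose that $\psi_4<-t$. By [5] and its reflection, $b>\max(a,c)$. By [6], $3b^4+4ab^3>12t$. Therefore $w_3$ is the mark of $\{w_1,w_2,w_3\}$. Since $b+c\ge b$, also $w_4$ is the mark of $\{w_1,w_2,w_4\}$. Reflection handles the other two triples, so the quadruple is paired.

Suppose instead that the quadruple is pointed. The repeated mark is a strict extreme of two triples that share another observation and together cover the quadruple. It is thus a strict extreme of the quadruple, and by reflection it can be taken to be $w_4$. At least one of the two triples contains $w_3$. That triple has $v=c$ and either $u=b$ or $u=a+b$, with $u<c$. In both cases [5] applies. If $u=b$, it gives $12\psi_4\ge3c^4+4uc^3$ directly. If $u=a+b$, the same conclusion follows from

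$$8bc^3+4ac^2(c-b)=4(a+b)c^3+4bc^2(c-a).$$

Since the triple is marked, $\psi_4>t$.

So every quadruple counted by $N_-(t)$ is paired, and every pointed quadruple is counted by $N_+(t)$. Theorem A.1 gives [3]. □

In 1975, Bickel and Lehmann (14) axiomatized measures of location. Only two of their requirements are needed here: the measure $T$ is monotone in the stochastic order, and $T(-Y)=-T(Y)$. The median, the symmetric trimmed and Winsorized means, all nonnegative mixtures of symmetric quantile averages, and the Hodges–Lehmann functional satisfy both.

**Theorem A.3.** *For any distribution $F$, the variable $Y=\psi_4(X_1,\ldots,X_4)$ satisfies*

$$\Pr(Y<-t)\le\tfrac34\Pr(Y>t)\quad\text{for all }t\ge0,\qquad\Pr(Y<0)\le\tfrac37.$$

*Both constants are attained. Every measure of location $T$ with the two properties above satisfies $T(Y)\ge0$ whenever it is defined. Every median of $Y$ is nonnegative, and is positive if $F$ is continuous.*

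*Proof.* Apply [3] to $n$ independent observations, take expectations, divide by $\binom n4$ and let $n\to\infty$. This proves the first inequality, and $t=0$ gives the second. The first inequality and its left limits show that $Y$ is stochastically at least as large as $-Y$. Hence $T(Y)\ge T(-Y)=-T(Y)$. Medians are nonnegative because $3/7<1/2$. If $F$ is continuous, then $\Pr(Y=0)=0$, since $\psi_4$ is a nonconstant polynomial in $x_4$ for any $x_1,x_2,x_3$. In that case $\Pr(Y\le0)\le3/7$, so medians are positive.

For the uniform distribution on $\{0,1\}$, the nonzero values of $Y$ are $-1/6$ and $1/4$, with probabilities $3/8$ and $1/2$. So the constant $3/4$ is attained for $0\le t<1/6$, and at any given $t$ after rescaling.

For the constant $3/7$, observe first that

$$\psi_4<0\qquad\text{whenever }b>0\text{ and }a,c\le b/2.\qquad[7]$$

Indeed, [4] is convex in $a\ge0$ and, by symmetry, in $c\ge0$. For $b=1$, its values at the corners of $[0,\frac12]^2$ are $-2$, $-\frac{21}{16}$, $-\frac{21}{16}$ and $-\frac18$.

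Now place the complete binary tree of (12) on the line. Let $X=3\sum_{i\ge1}4^{-i}\xi_i$, with independent fair digits $\xi_i\in\{0,1\}$. At the first digit on which four independent copies do not all agree, they divide two against two with probability $6/14$. On that event, [7] applies. Thus $\Pr(Y<0)=3/7$ for this Cantor distribution. □

*Remark.* At $t=0$, every quadruple with $b>\max(a,c)$ is paired. The proof therefore also shows that the middle spacing of four independent and identically distributed observations is strictly the largest with probability at most $3/7$, and that this is sharp.

### B. Finite samples

The estimators in (6) are computed from the $M=\binom n4$ kernel values $y_1\le\cdots\le y_M$ of the sample. Since [3] is deterministic, the next result needs no sampling assumption.

**Theorem B.1.** *For every sample of size $n\ge4$,*

$$y_i+y_{M+1-i}\ge0\qquad\text{whenever }\binom n3\le i\le\frac{M+1}2.$$

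*Hence any average of the $y_i$ with symmetric nonnegative weights is nonnegative if it discards at least the fraction $4/(n-3)$ at each end. The median of the $y_i$ is nonnegative for all samples of size $n$ if and only if $n\ge11$.*

*Proof.* Suppose that $y_i+y_{M+1-i}<0$ with $i\le(M+1)/2$, and put $t=\max(0,y_{M+1-i})$. Then $y_i<-t$, so $N_-(t)\ge i$, while $N_+(t)\le i-1$. By [3], $i\le\binom n3-3$. This proves the first assertion. The second follows from $\binom n3=4M/(n-3)$. For $n\ge11$, one has $\binom n3\le M/2$, and the choice $i=\lceil M/2\rceil$ shows that the median is nonnegative.

For the converse, define samples in $[0,1]$ by $\mathcal S_1=\{0\}$ and

$$\mathcal S_n=\tfrac14\mathcal S_{\lfloor n/2\rfloor}\cup\left(\tfrac34+\tfrac14\mathcal S_{\lceil n/2\rceil}\right).$$

By [7], $\mathcal S_n$ has at least $c_n$ negative kernel values, where $c_1=0$ and

$$c_n=c_{\lfloor n/2\rfloor}+c_{\lceil n/2\rceil}+\binom{\lfloor n/2\rfloor}2\binom{\lceil n/2\rceil}2.$$

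Table 1 shows that $c_n>M/2$ for $4\le n\le10$, so the median is negative for these samples. □

**Table 1. Negative values of the fourth moment kernel in the samples $\mathcal S_n$**

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $c_n$ | 1 | 3 | 9 | 19 | 38 | 64 | 106 |
| $M$ | 1 | 5 | 15 | 35 | 70 | 126 | 210 |

### C. Higher even orders

For a two-point distribution, the sign of $\psi_k$ is decided by the parity of a binomial count. A third atom, placed between the other two, can tip the balance toward negative values.

**Theorem C.1.** *There is an absolute constant $\delta>0$ such that, for every even $k\ge6$, some three-point distribution satisfies*

$$\Pr\big(\psi_k(X_1,\ldots,X_k)<0\big)>\tfrac12+\delta.$$

*In particular, its median $k$th central moment is negative.*

*Proof.* Take the support $\{0,s/k,1\}$, with $s$ odd and $1\le s\le k-1$. Let $l,m,r$ be the numbers of observations at these three points, so that $l+m+r=k$. Put $\sigma=-1$ if $\psi_k<0$ and $\sigma=1$ otherwise. The goal is to make $E\sigma$ negative and bounded away from zero.

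If $m$ is even and the sample is not constant, every nonzero term of [2] has $j\equiv r\equiv l\pmod2$, so $\sigma=(-1)^{l+1}$. If $m=1$ and $lr=0$, then [2] gives $\sigma=1$. If $m=1$ and $l,r\ge1$, then [1] with $t_0=0$ gives

$$\psi_k=\int_0^{s/k}t^l(t-1)^r\,dt+r\int_0^1t^l\left(t-\frac sk\right)(t-1)^{r-1}\,dt=(-1)^l\,\frac{l!\,r!}{k!}\,(l+1-s-I),$$

where $I=\frac{k!}{l!\,r!}\int_0^{s/k}t^l(1-t)^r\,dt\in(0,1)$. In this case, therefore,

$$\sigma=(-1)^l\ \text{ for }l\ge s,\qquad\sigma=(-1)^{l+1}\ \text{ for }l<s.\qquad[8]$$

*A counterexample for each $k$.* Choose the odd $s$ that maximizes $D=2\binom{k-2}{s-1}-4$. Then $D=8$ for $k=6$ and $D=26$ for $k=8$. The $k/2$ available binomial coefficients sum to $2^{k-3}$, so $D\ge2^{k-1}/k-4$, which exceeds $2^{k/2}$ for $k\ge10$. Thus $D\ge2^{k/2}\ge8$ in all cases.

Give the three points the probabilities $p,xp,p$, where $x=8/(kD)$ and $p=1/(2+x)$. Then

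$$p^{-k}E\sigma=\sum_{m=0}^k\binom kmx^mZ_m,\qquad Z_m=\sum_{l=0}^{k-m}\binom{k-m}l\sigma(l,m).$$

The sign rules give $Z_0=4$, $Z_2=0$ and

$$Z_1=4-2\sum_{l<s}(-1)^l\binom{k-1}l=4-2\binom{k-2}{s-1}=-D.$$

In $Z_0$ and $Z_1$, the term $4$ comes from the two extreme values of $l$. For $m\ge3$, use $Z_m\le2^{k-m}$. Since $kx/2=4/D\le\frac12$,

$$p^{-k}E\sigma\le4-8+2^k\sum_{m\ge3}\frac{(4/D)^m}{m!}\le-4+\frac{2^k}5\left(\frac4D\right)^3\le-4+\frac85<0.$$

*A margin independent of $k$.* Fix an odd $s\ge3$, and put $q_l=e^{-s}s^l/l!$ and $h=q_{s-1}/s\le\frac13$. For large even $k$, give the points $0,s/k,1$ the probabilities $s/k$, $h/k$ and $1-(s+h)/k$. As $k\to\infty$, the counts $l$ and $m$ converge in distribution to independent Poisson variables with means $s$ and $h$. Because $q_0\le\cdots\le q_{s-1}$,

$$\sum_{l<s}(-1)^lq_l\ge q_{s-1}-q_{s-2}=h.$$

Use the sign rules for $m=0$ and $m=1$, and $\sigma\le1$ for $m\ge2$. Since $\sum_l(-1)^lq_l=e^{-2s}$, this gives

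$$\limsup_{k\to\infty}E\sigma\le e^{-h}(2e^{-s}-e^{-2s})+he^{-h}(2e^{-s}+e^{-2s}-2h)+\frac{h^2}2\le3e^{-s}-\frac{h^2}2.$$

By Stirling's formula, $h\sim(2\pi)^{-1/2}s^{-3/2}$, so the right side is negative for a sufficiently large fixed $s$. This gives a common margin for all large even $k$. The first construction covers the finitely many remaining orders. □

*Remark.* For $k=6$, put the probabilities $\frac37,\frac17,\frac37$ at $0,\frac12,1$. The negative configurations with $m=0,1,2,4$ have total probability

$$\frac{21870+29160+9720+270}{7^6}=\frac{61020}{117649}\approx0.519.$$

Atoms are not essential in Theorem C.1. The set $\{\psi_k<0\}$ is open, so by Fatou's lemma the inequality survives the addition of sufficiently small independent Gaussian noise.

### D. Unimodal distributions

The distributions in Subsection C have several modes, whereas the estimators in (6) were designed for continuous unimodal distributions. These have a density that is nondecreasing up to a mode and nonincreasing after it. In 1938, Khintchine (15) showed that $X$ is unimodal about zero exactly when it is distributed as $UZ$, with $U$ uniform on $(0,1)$ and independent of $Z$. This representation helps to show that, at high orders, the two outermost spacings dominate [2]. For even $k$, both enter with a positive sign.

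**Theorem D.1.** *For each fixed continuous unimodal distribution $F$,*

$$\Pr\big(\psi_k(X_1,\ldots,X_k)>0\big)\to1\qquad\text{as }k\to\infty\text{ through even values}.$$

*Hence, for each $\epsilon\in(0,\frac12)$, the median, $\epsilon$-trimmed and $\epsilon$-Winsorized $k$th central moments are positive for all even $k\ge k_0(F,\epsilon)$. No moment condition is required.*

*Proof.* Translate a mode to zero, choosing the midpoint if $F$ is uniform. Let $\alpha\le0\le\beta$ be the endpoints of the support, possibly infinite. After a reflection, assume $\beta>0$. Order the observations as $x_1>\cdots>x_k$, put $d_i=x_1-x_{i+1}$, and fix $\gamma>0$.

*Step 1: spacings near an end.* Let $\rho=\Pr(X>0)$ and $N=\lfloor\rho k/2\rfloor$. Write $x_i=F^{-1}(1-U_i)$, where $U_1<\cdots<U_k$ are uniform order statistics. The function $u\mapsto F^{-1}(1-u)$ is decreasing and convex on $(0,\rho)$, and $\Pr(U_{N+1}<\rho)\to1$. When $U_{N+1}<\rho$,

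$$\frac{d_i}{d_j}\le\frac{U_{i+1}-U_1}{U_{j+1}-U_1}\qquad(1\le j\le i\le N).$$

The ratios on the right are jointly distributed as $\Gamma_i/\Gamma_j$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. By the strong law, $\Gamma_i/i$ is almost surely bounded above and away from zero. Hence there is $K\ge1$ such that, for all large $k$, the event

$$\mathcal E=\{d_i/d_j\le Ki/j\ \text{ for all }1\le j\le i\le N\}$$

has probability at least $1-\gamma$.

The first integrand for $A_j$ in [2] is the product of the increasing function $\prod_{i>j}(t-x_i)$ and the nonnegative function $-\frac{d}{dt}\prod_{i\le j}(x_i-t)$. Consequently, for $j\ge2$,

$$A_j\le d_j^{\,j}\prod_{i=j}^{k-1}(d_i-d_{j-1}),\qquad A_1=\int_0^{d_1}\prod_{i=1}^{k-1}(d_i-u)\,du\ge\frac{d_1}2\prod_{i=1}^{k-1}\left(d_i-\frac{d_1}2\right).$$

On $\mathcal E$, for $2\le j\le N$, it follows that

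$$\begin{aligned}\frac{A_j}{A_1}&\le\frac{2d_j}{d_1}\prod_{i<j}\frac{2d_j}{d_i}\prod_{i=j}^N\left(1-\frac{d_{j-1}}{2d_i}\right)\\&\le\frac{(2Kj)^j}{(j-1)!}\exp\left(-\frac j{4K}\sum_{i=j}^N\frac1i\right)\le\left[4eK\left(\frac jN\right)^{1/(4K)}\right]^j.\end{aligned}$$

Choose $\eta\in(0,\rho/4)$ so small that the last bracket is at most $\frac12$ for $j\le\eta k$ and large $k$. For fixed $j$, the bracket tends to zero. By dominated convergence, on $\mathcal E$ and for large $k$,

$$\sum_{2\le j\le\eta k}A_j\le\tfrac14A_1.\qquad[9]$$

If $\alpha<0$, apply the same argument to $-X$, use the smaller $\eta$, and replace $\mathcal E$ by the intersection of the two events. Then $\Pr(\mathcal E)\ge1-2\gamma$, and on $\mathcal E$ also

$$\sum_{2\le j\le\eta k}A_{k-j}\le\tfrac14A_{k-1}.\qquad[10]$$

*Step 2: the remaining spacings.* Let $B$ be the sum of the $A_j$ over $\eta k<j<(1-\eta)k$ if $\alpha<0$, and over $j>\eta k$ if $\alpha=0$. With probability tending to one, the corresponding intervals $[x_{j+1},x_j]$ lie in a fixed compact interval $J$. Here $J\subset(\alpha,\beta)$ in the first case and $J\subset[0,\beta)$ in the second. Put

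$$W=\prod_{i=1}^k(1+|x_i|),\qquad V(t)=E\log\frac{|t-X|}{1+|X|},\qquad V(\pm\infty)=\infty.$$

For $\zeta>0$, define $V_\zeta$ in the same way with $\max(|t-X|,\zeta)$ in place of $|t-X|$. Its integrand is bounded and uniformly Lipschitz for $t\in J$, so the law of large numbers holds uniformly on $J$. Also $V_\zeta\downarrow V$ as $\zeta\downarrow0$. Thus $V$ is upper semicontinuous and, by compactness, $\max_JV_\zeta\downarrow\max_JV$. When the intervals lie in $J$,

$$B\le\frac{k|J|}\zeta\max_{t\in J}\prod_{i=1}^k\max(|t-x_i|,\zeta).$$

Therefore

$$\Pr(B>We^{kv})\to0\qquad\text{for every }v>\max_JV.\qquad[11]$$

*Step 3: the size of an outermost term.* The inequality $d_i-u\ge d_i(1-u/d_1)$ gives

$$\frac{A_1}W\ge\frac1k\,\frac{d_1}{1+|x_1|}\prod_{i=1}^{k-1}\frac{d_i}{1+|x_{i+1}|}.$$

In probability, $x_1\to\beta$ and $x_{N+1}\to F^{-1}(1-\rho/2)<\beta$. On $\mathcal E$, one has $d_i\ge d_Ni/(KN)$ for $i\le N$. So there is a constant $\kappa>0$ such that, on $\mathcal E$ and outside an event of vanishing probability,

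$$d_i/(1+|x_1|)\ge\kappa i/k\qquad(i\le N).$$

Fix $\tau\in(0,\rho/2)$, put $y_0=F^{-1}(1-\tau)>0$, and take $y\in(y_0,\beta)$. Use the last bound for the $k(\tau+o_P(1))$ observations above $y_0$. For the others, use $d_i\ge y-x_{i+1}$, which holds once $x_1>y$. The law of large numbers gives, on $\mathcal E$,

$$\frac1k\log\frac{A_1}W\ge\int_0^\tau\log(\kappa u)\,du+E\left[\log\frac{y-X}{1+|X|};\,X\le y_0\right]-o_P(1).$$

As first $y\uparrow\beta$ and then $\tau\downarrow0$, the deterministic part tends to $V(\beta)$, including when $\beta=\infty$. Hence

$$\Pr\big(\mathcal E\cap\{A_1<We^{kv}\}\big)\to0\qquad\text{for every }v<V(\beta).\qquad[12]$$

If $\alpha<0$, the same holds for $A_{k-1}$ and $V(\alpha)$.

*Step 4: comparison.* Put $V^*=V(\beta)$ if $\alpha=0$, and $V^*=\max(V(\alpha),V(\beta))$ otherwise. It remains to show that $\max_JV<V^*$. This is immediate if the support is unbounded.

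If the support is bounded, use Khintchine's representation, in which $Z\in[\alpha,\beta]\setminus\{0\}$ almost surely. Up to a finite additive constant, $V(t)=E\,\phi_Z(t)$, where

$$\phi_z(t)=\int_0^1\log|t-uz|\,du,\qquad\phi_z'(t)=\frac1z\log\frac t{|t-z|}\quad(t>0,\ t\ne z).$$

For $z<0$, the function $\phi_z$ is strictly increasing on $[0,\infty)$. For $z>0$, it is strictly decreasing on $[0,z/2]$ and strictly increasing afterwards, with $\phi_z(0)=\phi_z(z)$. Thus $\phi_z(t)<\phi_z(\beta)$ for $0\le t<\beta$, except for equality when $t=0$ and $z=\beta$. The case $Z=\beta$ almost surely is the uniform distribution on $[0,\beta]$, which the choice of mode excludes. Since $V(\beta)$ is finite, $V(t)<V(\beta)$ on $[0,\beta)$. By reflection, $V(t)<V(\alpha)$ on $(\alpha,0)$. The maximum of $V$ over $J$ is attained, so it is less than $V^*$.

By [11] and [12], on $\mathcal E$ and outside an event of vanishing probability, $B\le\frac14(A_1+A_{k-1})$. Combining this with [2], [9] and, if $\alpha<0$, [10] gives, for even $k$,

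$$\psi_k\ge\tfrac12(A_1+A_{k-1})>0.$$

Since $\gamma$ was arbitrary, the limit follows. Once $\Pr(\psi_k\le0)<\epsilon$, every quantile of level at least $\epsilon$ is positive, which gives the remaining assertion. □

## Discussion

Theorems A.3 and C.1, together with $\psi_2\ge0$, show that two and four are the only even orders at which the median central moment is nonnegative for every distribution. These are the even orders used by the estimators in (6). At order four, the guarantee extends to every Bickel–Lehmann measure of location of the kernel distribution, and Theorem B.1 gives explicit conditions under which it holds for the data themselves. It does not cover combinations with negative weights, such as the bias-corrected relative moments of (6).

Two questions are left open. The supremum of $\Pr(\psi_k<0)$ over all distributions is $0$ for $k=2$ and $3/7$ for $k=4$. For even $k\ge6$, it exceeds $\frac12+\delta$, but its value is not determined here. Also, the threshold in Theorem D.1 depends on $F$. That theorem therefore does not decide whether a unimodal distribution can have a negative median central moment at some even order $k\ge6$.
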